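# Hiring Quotas End Discrimination in a Two-Skill Search Market, but May Have to Be Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics of affirmative action in the search model of Gu and Norman (2020), where workers have two skill levels and only the qualified turn down jobs. A permanent quota on hires, not counting rehires of dismissed workers, closes the gap between groups geometrically in every rational expectations equilibrium. This holds from any initial state, for any group-blind process of meeting rates, and with sunspots. The cost of the quota to firms vanishes, but it does not follow that the quota can be repealed. In a variant with scarce high tech jobs and prompt dismissal of unqualified hires, the one-group economy has a unique, globally stable equilibrium. With two groups, under an explicit and essentially sharp condition, discrimination persists in every perfect foresight equilibrium that starts from unequal pools of job seekers. No quota of finite length changes this.

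## 1 Introduction

A *hiring quota* regulates how many members of each group a firm takes on. The regulator's real concern is the standard that each group is held to, but standards are hard to observe. Since Coate and Loury (1993), two questions have therefore been central. Does a quota lead to equal standards? If it does, can it then be withdrawn?

Gu and Norman (2020) offer a new setting for these questions. Their groups have the same skills, and stereotypes concern the *pool of unemployed*. Qualified workers who expect a tough standard at high tech firms settle for low tech jobs. This worsens their group's pool and justifies the standard. Gu and Norman argue that a quota rules out asymmetric steady states and that symmetric steady states can be fragile, but they leave the adjustment dynamics open.

Steady states alone cannot answer either question. Workers look ahead, so an economy whose steady states are all symmetric could still have discriminatory cycles or sunspot equilibria. Conversely, foresight could stabilize a steady state that looks fragile. We give answers that cover all equilibrium paths.

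Our first main result (Proposition 1) is that a permanent quota acts as a contraction. If $\phi$ is the turnover rate, the distance between the groups' pools falls by at least the fraction $\phi$ in every period of every equilibrium. We keep Gu and Norman's assumptions that there are two skill levels and that the unqualified accept all offers. When there are dismissals, our quota does not count rehires of dismissed workers. There is no restriction on patience, on the initial gap, or on how firms enter, so the result applies even where aggregates cycle or are indeterminate. If low tech offers are continuously distributed, wages may also be endogenous, provided they are bounded and group-blind and high tech jobs pay best.

The quota reverses the informational externality. A group with a larger and better pool must be held to a higher standard, which sends its qualified members to low tech jobs. The difficulty is that acceptance decisions depend on all future standards, and the two pools need not be ranked by size and quality together. We show that workers can widen a gap only when the pools are unranked, and that one particular measure of distance is unaffected when they do.

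Our second main result (Proposition 3) concerns repeal. We replace free entry by a limited supply of high tech jobs and let unqualified hires be dismissed after one period. With one group, equilibrium is unique and converges to a unique steady state. With two groups, three explicit inequalities imply that *every* perfect foresight equilibrium from unequal pools has a recurring gap, of a size that does not depend on the initial difference. If any of the inequalities is reversed, this fails. When they hold, a permanent quota becomes costless, yet discrimination returns after any temporary one. The reason differs from that in Coate and Loury (1993), where a quota is needed forever because it never stops binding.

Several earlier papers are close to ours. Moro and Norman (2003) show that a quota need not help the targeted group when wages adjust. Echenique and Li (2022) find that a quota removes the discriminatory equilibria of a static promotion model. Convergence under parity constraints is studied by Hu and Chen (2018), whose workers do not anticipate wage dynamics and whose intervention can be temporary, and by Mouzannar, Ohannessian and Srebro (2019), who impose conditions on a reduced-form law of motion. Levin (2009) and Kim and Loury (2018) have forward-looking workers, but group differences there rest on multiple steady states for a single group. We know of no earlier proof that a headcount quota equalizes standards along all rational expectations paths.

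Discrimination without one-group multiplicity appears in Moro and Norman (2004). Equal treatment is unstable, in various senses, in Rosén (1997), Pęski and Szentes (2013), Bowles, Loury and Sethi (2014), and Che, Kim and Zhong (2020). Matsuyama (2004) studies the same kind of symmetry breaking across countries. Proposition 3 adds that no self-fulfilling expectations can restore equality.

On the technical side, uniqueness from a crowding effect is familiar from Lasry and Lions (2007), although our argument is different. The repeller argument is in the spirit of Hofbauer and So (1989), and the distinction between history and expectations is that of Krugman (1991).

## 2 The Model

Time is discrete and the discount factor is $\beta\in(0,1)$. There are two groups $j\in\{m,f\}$ with population shares $\lambda^j$. In each group a fraction $\psi\in(0,1)$ is *qualified*. All masses are measured per member of the group.

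There is a low tech sector and finitely many high tech occupations $k$. At date $t$ an unemployed worker meets a firm in occupation $k$ with probability $p_{k,t}$ and a low tech firm with probability $\ell_t$, where $\ell_t+\sum_kp_{k,t}\le1$.

Low tech firms make an offer to everyone. A high tech firm sees the worker's group and a signal $\theta\in[0,1]$, with density $f_{q,k}$ for qualified workers and $f_{u,k}$ for unqualified workers. The likelihood ratio $f_{q,k}/f_{u,k}\in[0,\infty]$ is nondecreasing. A qualified hire is worth $W_q>0$ to the firm and an unqualified hire $W_u<0$. These values are bounded and may depend on $k$ and $t$.

A worker's flow payoff is $w_{h,t}$ in a high tech job, $w_{l,t}-\xi$ in a low tech job, and $b_t$ when unemployed. The disamenity $\xi\ge0$ is drawn at the meeting, independently of the worker's characteristics, and lasts as long as the job. Payoffs are uniformly bounded, with $w_{h,t}\ge w_{l,t}$ and $w_{h,t}>b_t$. Unqualified workers accept every offer.

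At the end of each period every worker, employed or not, is hit by a *turnover shock* with probability $\phi\in(0,1)$ and then starts the next period unemployed. An unqualified high tech employee who escapes the shock is dismissed with probability $r\in[0,1]$.

Wages and meeting probabilities are the same for both groups. They may depend on past and current aggregate shocks, sunspots and stocks. We write $E_t$ for the expectation given date $t$ information, and all statements hold almost surely.

**Assumption 1.** Either (A) the distribution of $\xi$ is atomless, or (B) $\xi=0$, the payoffs $b<w_l<w_h$ are constant, and the signal densities are positive on $(0,1)$ with strictly increasing likelihood ratios.

Gu and Norman's economy is case (B) with one occupation, $\ell_t=1-p_t$, and free entry. Free entry means that $p_t=1$ if a meeting is more profitable for a high tech firm than for a low tech firm, and $p_t=0$ if it is less profitable. We use the timing of their Bellman equations throughout, which replaces $\phi$ by $\phi/(1-\phi)$, and rescales the dismissal term accordingly, in their steady state condition.

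## 3 Equilibria under a Hiring Quota

### 3.1 Firms' Problem

The regulator keeps a register of dismissed workers, and hiring a registered worker does not count toward the quota. An entry is erased by the worker's next turnover shock, so for the unemployed it lapses at rate $\phi$. If $r=0$ the register is empty and the quota is a plain headcount. The regulator sees neither signals nor thresholds.

Let $x^j_t$ be the mass of qualified unemployed, $y^j_t$ the mass of unregistered unqualified unemployed, and $o^j_t$ the mass of registered unemployed. Assume $x_0^j,y_0^j>0$.

A hiring rule in occupation $k$ induces probabilities $a^j_{k,t}$ and $c^j_{k,t}$ of hiring a qualified and an unqualified applicant. Dropping subscripts, the firm maximizes
$$\sum_j\lambda^j\big[W_qa^jx^j+W_uc^j(y^j+o^j)\big]$$
subject to expected counted hires being proportional to population:
$$a^mx^m+c^my^m=a^fx^f+c^fy^f.\tag{1}$$

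**Lemma 1.** *With or without the quota, each optimal pair $(a^j,c^j)$ is generated by a signal threshold. Hence $a^j\ge c^j$, and $a^m-a^f$ and $c^m-c^f$ never have opposite signs.*

Our convergence result uses only (1) and Lemma 1 from the firm's problem. It would be unaffected if firms could consult the register.

### 3.2 Workers' Optimization

Let $Q^j_t=\sum_kp_{k,t}a^j_{k,t}$ be the probability that a qualified job seeker gets a high tech offer. Let $V_0$, $V_h$ and $V_l$ be her values when unemployed before meetings, in a high tech job, and in a low tech job. Put $\gamma=\beta(1-\phi)$ and $g_t=w_{h,t}-b_t$. Her surplus from a high tech offer is
$$T^j_t=V^j_{h,t}-b_t-\beta E_tV^j_{0,t+1}=g_t+\gamma E_t\big[V^j_{h,t+1}-V^j_{0,t+1}\big].$$

Both kinds of job end at the same rate. The shortfall of a low tech offer,
$$\Delta=V_{h,t}-V_{l,t}=E_t\sum_{s\ge0}\gamma^s(w_{h,t+s}-w_{l,t+s}+\xi)\ge0,$$
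therefore does not depend on the group. Call its distribution function $\Gamma_t$.

A high tech job pays the highest flow at every date, so it is always accepted and $T_t^j\geq g_t>0$. A low tech job is accepted if $\Delta<T^j_t$ and rejected if $\Delta>T_t^j$. The acceptance probability $\alpha^j_t$ and the bounded process $T^j_t$ thus satisfy
$$\Gamma_t(T^j_t-)\le\alpha^j_t\le\Gamma_t(T^j_t),\qquad T^j_t=g_t+\gamma E_t\Phi_{t+1}(T^j_{t+1},Q^j_{t+1}),\tag{2}$$
where
$$\Phi_t(T,Q)=(1-Q-\ell_t)T+\ell_t\int\min\{T,\Delta\}\,d\Gamma_t(\Delta).$$
A high $T$ reflects poor prospects and makes a worker more willing to settle.

### 3.3 Laws of Motion

The pools evolve according to
$$\begin{aligned}x^j_{t+1}&=\phi\psi+(1-\phi)\,x^j_t\,(1-Q^j_t-\ell_t\alpha^j_t),\\ y^j_{t+1}&=\phi(1-\psi)+(1-\phi)\,y^j_t\Big(1-\sum_kp_{k,t}c^j_{k,t}-\ell_t\Big).\end{aligned}\tag{3}$$
Note that date $t+1$ pools are known at date $t$.

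**Definition 1.** An *equilibrium* is a process in which hiring rules are optimal, (2) and (3) hold, and meeting probabilities and wages satisfy whatever conditions close the model.

**Lemma 2.** *A deterministic equilibrium exists from every initial state, with the quota in force at any set of dates, both in Gu and Norman's economy and in the economy of Section 5.1.*

## 4 Convergence to Equal Treatment

Write
$$X_t=x^m_t-x^f_t,\qquad Y_t=y^m_t-y^f_t,\qquad v_t=(X_t,Y_t),\qquad\tau_t=T^f_t-T^m_t.$$
We measure the gap by the norm
$$N(v)=\max\{|X|,\ |Y|,\ |X+Y|\}.$$

**Proposition 1.** *Suppose that Assumption 1 holds and the quota is permanent. Then in every equilibrium and at every date,*
$$N(v_{t+1})\le(1-\phi)\,N(v_t).$$
*In every occupation that is active at a date $t\ge1$,*
$$|a^m_{k,t}-a^f_{k,t}|\le\frac{(1-\phi)^tN(v_0)}{\phi\psi},\qquad|c^m_{k,t}-c^f_{k,t}|\le\frac{(1-\phi)^tN(v_0)}{\phi(1-\psi)}.$$

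In particular, no sunspot can separate groups that start out equal. The proof compares two groups at a time, so it applies to any number of groups.

**Corollary 1.** *Under the same conditions, the difference between groups in the mass of each skill type in each occupation, in the low tech sector, and in unemployment is $O((1+t)(1-\phi)^t)$. So is the profit that a firm would gain at date $t$ from being exempted from the quota.*

The argument has a mechanical part and a strategic part. Let
$$C=\{(X,Y):X\ge0,\ X+Y\ge0\}$$
be the cone on which group $m$ has both more qualified job seekers and more unregistered job seekers in total. Let $R_t=\ell_tx^f_t(\alpha^f_t-\alpha^m_t)$ measure its extra refusals of low tech jobs.

**Lemma 3.** *Under the quota:*

*(i) There are matrices $M_t$, with $M_tC\subseteq C$ and $N(M_tv)\le N(v)$ for all $v$, such that*
$$v_{t+1}=(1-\phi)\big[M_tv_t+(R_t,0)\big].\tag{4}$$

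*(ii) $Q^m_t\le Q^f_t$ if $v_t\in C$, and $Q^m_t\ge Q^f_t$ if $v_t\in-C$.*

**Lemma 4.** *Consider two populations that satisfy (2) with the same $g_t,\ell_t,\Gamma_t$. Let $v_t$ be any process, known one period ahead, that satisfies (i) and (ii). Then $\tau_t\le0$ whenever $v_{t+1}\in C$. If every $\Gamma_t$ is atomless, $N(v_{t+1})\le(1-\phi)N(v_t)$.*

Suppose that the pools are in $C$, so that group $m$ faces the higher standard. It can be the more selective group only if it expects favorable treatment later. But as long as it is more selective the pools stay in $C$, and the favorable treatment never comes.

Extra refusals by group $m$ therefore cannot carry the pools into the interior of $C$. Outside the interior of $C$, raising $X$ does not raise $N$. Only turnover is left, and it closes the gap.

## 5 Repealing the Quota

### 5.1 Scarce High Tech Jobs

We now consider perfect foresight equilibria of a stationary economy with one high tech occupation. The signal densities are positive on $(0,1)$ with a strictly increasing likelihood ratio, and $g,\ell,\Gamma,W_q,W_u$ are constant.

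Let $r=1$, so that unqualified hires return to the pool after one period. The total mass of unqualified unemployed is then independent of hiring rules. We start it, in both groups, at its stationary value
$$\bar y=\frac{\phi(1-\psi)}{\phi+(1-\phi)\ell}.$$
No register is needed here. We use the *plain quota*, which is (1) with $y^m=y^f=\bar y$.

An unconstrained firm has prior $x^j/(x^j+\bar y)$ and hires a qualified applicant with some probability $A(x^j)$. The meeting probability is $p_t=P(x^m_t,x^f_t)$. The leading case is a fixed number of interviews spread over the unemployed.

**Assumption 2.** Initial pools lie in $I=[\underline x,\psi]$, where $\underline x>0$, and:

1. $A$ and $P$ are continuously differentiable on $I$ and $I^2$, with $A'>0$ and $0<P\le\bar p$, and $\Gamma$ is Lipschitz.
2. $\bar p<1-\ell$, $\ \bar p\,(xA(x))'<1-\ell$ on $I$, and $\underline x\le\phi\psi/[\phi+(1-\phi)(\bar p+\ell)]$.
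3. $Q(x)=P(x,x)A(x)$ is nonincreasing and $xQ(x)$ is nondecreasing.

Part 2 limits the flows within a period and keeps the pools in $I$. Part 3 expresses scarcity. When there are more qualified job seekers, more of them are hired, but each has a smaller chance.

**Proposition 2.** *Suppose that Assumption 2 holds. The one-group economy has a unique steady state $(x^*,T^*)$ in $I$ and a unique equilibrium from each $x_0\in I$, along which $|x_t-x^*|\le(1-\phi)^t|x_0-x^*|$. With two groups and a permanent plain quota, every equilibrium has $|X_t|\le(1-\phi)^t|X_0|$.*

### 5.2 Equilibria with Persistent Discrimination

Assume that $\Gamma$ is continuously differentiable near $T^*$. Let $p^*=P(x^*,x^*)$, and let $n^*=1-Q(x^*)-\ell\,\Gamma(T^*)$ be the probability that a qualified job seeker stays unemployed. Define
$$\mu=(1-\phi)\big[n^*-p^*x^*A'(x^*)\big],\qquad\nu=\gamma n^*,\qquad\kappa=(1-\phi)\gamma\,\ell\,p^*x^*A'(x^*)\,T^*\Gamma'(T^*).$$
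The number $\kappa$ is the strength of the feedback from the pool to the standard, from the standard to acceptance decisions, and back to the pool. A global bound on it is
$$\bar\kappa=(1-\phi)\gamma\,\ell\,\bar p\,\psi\,\big(\max_IA'\big)\,\frac{g}{1-\gamma}\,\mathrm{Lip}(\Gamma).$$
Our condition is
$$\mu>\nu,\qquad(1-\mu)(1-\nu)<\kappa<(1+\mu)(1+\nu).\tag{5}$$

**Proposition 3.** *Suppose that Assumption 2 holds and there is no quota.*

*(a) If (5) holds, there are $\eta>0$ and an integer $L$, depending only on the parameters, such that every equilibrium with $X_0\ne0$ has*
$$\max_{0\le s\le L}|X_{t+s}|\ge\eta\quad\text{for all sufficiently large }t.$$

*(b) If in addition $\bar\kappa\le(1-(1-\phi)\sqrt\beta)^2$, then $X_t$ always has the sign of $X_0$, and (a) holds with $L=0$.*

*(c) If an inequality in (5) is strictly reversed, some equilibrium with $X_0\ne0$ converges to the symmetric steady state.*

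Since $A'>0$, a gap in pools is also a gap in the hiring probabilities of equally qualified workers. In (a) the identity of the favored group may change over time. In (b) the group that starts behind stays behind.

The contrast with Proposition 2 has a simple source. When all workers become more selective, they crowd each other out. When one group becomes more selective and the other less, the crowding effects offset each other and only the effect on reputations remains.

Part (c) qualifies Gu and Norman's fragility argument. If acceptance decisions are responsive enough, the upper bound in (5) fails and foresight can restore equality.

**Corollary 2.** *Suppose that Assumption 2 and (5) hold and $X_0\ne0$. Impose the plain quota for any finite number of periods, with repeal either foreseen or a complete surprise. The conclusion of Proposition 3(a) holds in every equilibrium, with the same $\eta$ and $L$.*

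The instability survives if dismissal is not quite certain. For $r<1$, let $y^j$ now denote all unqualified unemployed, and let $z^j$ be the mass of unqualified high tech incumbents.

**Proposition 4.** *Suppose that Assumption 2 and (5) hold, and keep $W_q$ and $W_u$ fixed. Let the unconstrained hiring probabilities be continuously differentiable in $(x,y)$ near $I\times\{\bar y\}$. Let $P$ extend to a continuous function of $(x^j,y^j,z^j)_{j=m,f}$ with values in $(0,\bar p]$.*

*Then there is $\varepsilon>0$ such that the conclusion of Proposition 3(a) holds, with other constants, whenever $r>1-\varepsilon$, each $(x^j_0,y^j_0,z^j_0)$ is within $\varepsilon$ of $(x^*,\bar y,0)$, the groups have the same $(y_0,z_0)$, and $X_0\ne0$.*

## 6 Numerical Examples

The calculations for both examples are in Appendix B.

### 6.1 Example 1: A Quota That Cannot Be Repealed

We use Gu and Norman's signals $f_q=2\theta$ and $f_u=2(1-\theta)$, with $W_q=-W_u$, $\beta=0.9$ and $\phi=0.06$. Let $\psi=0.6$ and $\ell=0.21$. Fix the number of interviews so that $p^*=1/8$, and let $\Delta$ be uniform on $[0.99,1.01]$ with $T^*=1$.

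Then $\mu\approx0.720$ and $\nu\approx0.668$, and the bounds on $\kappa$ in (5) read $0.093<0.200<2.870$. A permanent quota shrinks the gap by at least six percent per period, and any temporary quota is followed by renewed discrimination. For every $\beta\in(0,1)$, a version of the example with slower flows satisfies Proposition 3(b) as well.

### 6.2 Example 2: When Unqualified Workers Also Refuse Jobs

Proposition 1 needs the assumption that the unqualified accept every offer. Let $r=0$, let the groups be of equal size, and allow both skill types to refuse jobs. Occupation 1 has a perfect test and occupation 2 an uninformative one. For suitable parameters the following is a steady state under the quota.

| Workers | Pool (rescaled) | Hiring probability in 1 | Hiring probability in 2 | Low tech offers |
|---|---|---|---|---|
| $m$, qualified | 7 | 1 | 1 | rejected |
| $m$, unqualified | 4 | 0 | 1 | accepted |
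| $f$, qualified | 2 | 1 | 1/2 | accepted |
| $f$, unqualified | 20 | 1/4 | 1/2 | rejected |

Both sides of (1) equal 7 in occupation 1 and 11 in occupation 2, yet standards differ in both. Leniency in the first occupation keeps unqualified $f$ workers searching. They crowd the second occupation, which drives qualified $f$ workers into low tech jobs. This resembles the patronizing equilibrium of Coate and Loury (1993), although nobody invests in skills.

## 7 Conclusion

With two skill levels and only qualified workers refusing jobs, a quota on hires equalizes standards along every equilibrium path. When good jobs are scarce, unqualified hires are promptly dismissed and (5) holds, the unregulated market turns any initial gap into a lasting one. Evidence that a quota has become almost costless is therefore not evidence that it can be withdrawn.

Two questions remain open. We do not know whether the register can be dispensed with in a stationary economy with $0<r<1$. We also do not know whether Proposition 3 has a counterpart under free entry.

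## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Fix a group and a value of $ax+cy$. Since the likelihood ratio is monotone, the Neyman–Pearson lemma shows that a threshold rule maximizes $a$, and hence minimizes $c$, among rules with this value. Profit is strictly increasing in $a$ and strictly decreasing in $c$. Under a threshold rule $a\ge c$, and both are nonincreasing in the threshold. ∎

### A.2 Proof of Lemma 2

Consider sequences of meeting probabilities, acceptance probabilities and thresholds, restricting $p_t$ to $[0,\bar p]$ in Section 5.1. They form a compact convex set in the product topology. The stocks depend continuously on the sequence, and by discounting so does each $T^j_t$.

With a strictly increasing likelihood ratio, the profit from a group is strictly concave in its counted hires. The optimal thresholds are therefore unique and continuous in the stocks. The conditions on $\alpha^j_t$ and $p_t$ define nonempty intervals and have closed graphs.

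A correspondence with a closed graph and nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point (Glicksberg, 1952). Such a fixed point is an equilibrium. ∎

### A.3 Proof of Lemma 3

Drop the date. For an active occupation put $B_k=a^m_kX+c^m_kY$. Then (1) reads
$$x^f(a^m_k-a^f_k)+y^f(c^m_k-c^f_k)=-B_k.$$
By Lemma 1 the two terms do not have opposite signs. So for some $\omega_k\in[0,1]$,
$$x^f(a^m_k-a^f_k)=-\omega_kB_k,\qquad y^f(c^m_k-c^f_k)=-(1-\omega_k)B_k.\tag{6}$$
Moreover,
$$B_k=(a^m_k-c^m_k)X+c^m_k(X+Y)\tag{7}$$
is nonnegative on $C$ and nonpositive on $-C$. This proves (ii).

By (6), the difference in qualified hires is $Q^mx^m-Q^fx^f=n_1X-n_2Y$, where
$$n_1=\sum_kp_k(1-\omega_k)a^m_k,\qquad n_2=\sum_kp_k\omega_kc^m_k,\qquad n_1+n_2\le\sum_kp_k\le1-\ell.$$
By (1), the difference in counted unqualified hires is the negative of this. Subtracting the laws of motion (3) gives (4) with
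$$M=\begin{pmatrix}1-\ell\alpha^m-n_1&n_2\\n_1&1-\ell-n_2\end{pmatrix}.$$
The entries are nonnegative and the column sums are at most one.

The unit ball of $N$ is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Up to sign, their images are the two columns of $M$ and the difference between the columns. Each has $N\le1$, so $N(Mv)\le N(v)$.

The cone $C$ is generated by $(0,1)$ and $(1,-1)$. The image of the first is nonnegative. The image of the second has first coordinate $1-\ell\alpha^m-n_1-n_2\ge0$ and coordinate sum $\ell(1-\alpha^m)\ge0$. Hence $MC\subseteq C$. ∎

### A.4 Proof of Lemma 4

The function $\Phi_t(\cdot,Q)$ has slopes in $[1-Q-\ell_t,1]$. Subtracting the recursions (2) gives
$$\tau_t=\gamma E_t\big[\sigma_{t+1}\tau_{t+1}+(Q^m_{t+1}-Q^f_{t+1})T^m_{t+1}\big],\tag{8}$$
where $\sigma_{t+1}\in[0,1]$ is the slope of $\Phi_{t+1}(\cdot,Q^f_{t+1})$ between $T^m_{t+1}$ and $T^f_{t+1}$.

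*Step 1.* Let $G_t$ be the event $v_{t+1}\in C$, which is known at $t$. Put
$$\bar\tau=\sup_t\ \operatorname{ess\,sup}\ \max\{\tau_t,0\}\mathbf 1_{G_t}<\infty.$$
On $G_t$ the second term in (8) is nonpositive by (ii). If also $\tau_{t+1}>0$, then $R_{t+1}\ge0$ by (2). Since $(1,0)\in C$, (i) then gives $v_{t+2}\in C$.

Thus $\tau_{t+1}\le\bar\tau$ on $G_t$, and (8) yields $\bar\tau\le\gamma\bar\tau$. So $\bar\tau=0$, and both $\tau_t\le0$ and $\tau_{t+1}\le0$ hold on $G_t$.

*Step 2.* Without atoms, $R_t>0$ requires $\tau_t>0$. Hence
$$R_t>0\quad\Longrightarrow\quad v_{t+1}\notin\operatorname{int}C.\tag{9}$$

*Step 3.* Put $\bar N=(1-\phi)N(v_t)$. If $R_t=0$, then $N(v_{t+1})\le\bar N$ by (i). If $R_t>0$, then (i) gives
$$|Y_{t+1}|\le\bar N,\qquad X_{t+1}\ge-\bar N,\qquad X_{t+1}+Y_{t+1}\ge-\bar N.$$
By (9), either $X_{t+1}\le0$ or $X_{t+1}+Y_{t+1}\le0$. In both cases $X_{t+1}$ and $X_{t+1}+Y_{t+1}$ are at most $|Y_{t+1}|$, so $N(v_{t+1})\le\bar N$.

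For $R_t<0$, apply the three steps to $(-v,-\tau,-R)$. ∎

### A.5 Proof of Proposition 1

In case (A) the contraction follows from Lemmas 3 and 4.

In case (B), $\Delta=(w_h-w_l)/(1-\gamma)$ is a constant, and indifferent workers from the two groups might randomize differently. It suffices to prove (9). Step 3 then covers $R_t\ge0$, and interchanging the groups covers $R_t<0$.

Suppose that (9) fails with positive probability. By Step 1, a failure requires $T^m_t=T^f_t=\Delta$. So one of the events
$$F_s=\{v_{s+1}\in\operatorname{int}C,\ \ T^m_s=T^f_s\le\Delta\}$$
has positive probability. Let $\bar u\ge0$ be the supremum, over all such $s$, of the essential supremum of $\Delta-T^m_s$ on $F_s$.

On $F_s$ both terms inside (8) are nonpositive by Step 1. Since $\tau_s=0$, both vanish. By (6) and (7), $a^m_k\le a^f_k$ in each occupation active at $s+1$, so equality holds in each. The densities are positive, so the thresholds coincide and $B_k=0$. In the interior of $C$, (7) then forces $a^m_k=c^m_k=0$. Hence nobody is hired by a high tech firm at $s+1$.

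Suppose in addition that $T^m_{s+1}<\Delta$. Then $T^f_{s+1}\le T^m_{s+1}<\Delta$. In this range $\Phi_{s+1}(\cdot,0)$ has slope one, so the vanishing of the first term in (8) gives $\tau_{s+1}=0$. Both groups reject low tech offers, and
$$v_{s+2}=(1-\phi)\big(X_{s+1},\,(1-\ell_{s+1})Y_{s+1}\big)\in\operatorname{int}C.$$
So $F_{s+1}$ occurs.

It follows that $T^m_{s+1}\ge\Delta-\bar u$ throughout $F_s$. Since $\Phi_{s+1}(T,0)\ge\min\{T,\Delta\}$, on $F_s$ we have
$$\Delta-T^m_s\le\Delta-g-\gamma(\Delta-\bar u)=\gamma\bar u-(w_l-b).$$
Therefore $(1-\gamma)\bar u\le b-w_l<0$, a contradiction.

The bounds on the hiring probabilities follow from (6). Indeed $|B_k|\le N(v_t)$ by (7), and for $t\ge1$ we have $x^f_t\ge\phi\psi$ and $y^f_t\ge\phi(1-\psi)$. ∎

### A.6 Proof of Corollary 1

Write $N_t=N(v_t)$. The flows of qualified workers into each occupation differ across groups by $O(N_t)$, and the stocks depreciate at rate $\phi$.

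The employment and registration status of an unqualified worker follows a Markov chain that is reset with probability $\phi$. Its transition probabilities differ across groups by $O(N_t)$.

In both cases the sum $D_t$ of absolute differences in stocks satisfies $D_{t+1}\le(1-\phi)D_t+O(N_t)$, which gives the stated order. The mass of qualified low tech employees is a residual.

For profits, apply group $m$'s unconstrained threshold to both groups. Profit is linear in the pools, so this loses $O(D_t+N_t)$. The two sides of (1) now differ by at most $N_t$. Raising one threshold restores (1) and changes the hiring probabilities by $O(N_t)$. ∎

### A.7 Proof of Proposition 2

Let $T(x)$ be the solution of $T=g+\gamma\Phi(T,Q(x))$. The map
$$x\mapsto\phi\psi+(1-\phi)x\big[1-Q(x)-\ell\,\Gamma(T(x))\big]$$
is continuous from $I$ to $I$, so a steady state exists.

Take any two equilibria of the one-group economy, label them $m$ and $f$, and set $Y\equiv0$. By part 3 of Assumption 2, property (ii) of Lemma 3 holds and
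$$x^mQ(x^m)-x^fQ(x^f)=n_1X\quad\text{for some }n_1\in[0,Q(x^m)].$$
So (i) holds with $M=\operatorname{diag}(1-\ell\alpha^m-n_1,\,0)$. Lemma 4 gives $|X_{t+1}|\le(1-\phi)|X_t|$. Together with Lemma 2, this proves the claims about one group.

Under the plain quota, (6) holds with $Y=0$. This gives (ii), and it gives (i) with a matrix of the same form, where $n_1=p(1-\omega)a^m$. Lemma 4 applies again. ∎

### A.8 Proof of Proposition 3

Write $[F]$ for the difference quotient of a function $F$ between its two groups' arguments. When the arguments coincide, use the derivative, or $\Gamma'(T^*)$ in the case of $\Gamma$. Both groups face the same $p_t$, so (3) and (8) give the exact equations
$$X_{t+1}=\mu_tX_t+d_t\tau_t,\qquad\tau_t=\nu_{t+1}\tau_{t+1}+e_{t+1}X_{t+1},\tag{10}$$
where
$$\mu_t=(1-\phi)(1-\ell\alpha^m_t-p_t[xA]),\quad d_t=(1-\phi)\ell x^f_t[\Gamma],\quad\nu_t=\gamma\sigma_t,\quad e_t=\gamma p_tT^m_t[A].$$

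Let $\varepsilon_0=1-\ell-\bar p\max_I(xA)'>0$. Since $(xA)'\ge A$ and $T\le g/(1-\gamma)$,
$$(1-\phi)\varepsilon_0\le\mu_t\le1-\phi,\qquad\gamma\varepsilon_0\le\nu_t\le\gamma,\qquad0\le d_t\le\bar d,\qquad0\le e_t\le\bar e,$$
for constants with $\bar d\,\bar e=\bar\kappa$.

Thus $\zeta_t=(X_t,\tau_t)$ satisfies $\zeta_{t+1}=J_t\zeta_t$, where $J_t$ and $J_t^{-1}$ are bounded uniformly over all equilibria. When the date $t$ and date $t+1$ variables approach the steady state, $J_t$ approaches a matrix $J$ whose eigenvalues are the roots of
$$\chi(s)=\nu s^2-(1+\mu\nu-\kappa)s+\mu.$$
Both roots lie outside the unit circle if and only if $\mu>\nu$, $\chi(1)>0$ and $\chi(-1)>0$. These are the inequalities (5).

**To show (a).** Choose a norm and $\rho>0$ with $\|J\zeta\|\ge(1+2\rho)\|\zeta\|$ for all $\zeta$. Let $\Lambda\geq1$ bound the norms of $J_t$ and $J_t^{-1}$. We claim that there are $\delta>0$ and $t_0$ such that, in every equilibrium,
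$$t\ge t_0\ \text{ and }\ \|\zeta_t\|<\delta\quad\Longrightarrow\quad\|\zeta_{t+1}\|\ge(1+\rho)\|\zeta_t\|.\tag{11}$$

If not, there are equilibria and dates $t_i\to\infty$ with $\zeta_{t_i}\to0$ and $\|J_{t_i}-J\|>\rho$. Move date $t_i$ to zero and pass to a pointwise convergent subsequence. The limit satisfies (2) and (3) at all integer dates.

The limit has $\zeta_0=0$, hence $\zeta\equiv0$, so it is a path of the one-group economy. Applying Proposition 2 from dates tending to $-\infty$ shows that $x\equiv x^*$, and so $T\equiv T^*$. Then $J_{t_i}\to J$, a contradiction.

If $X_0\ne0$, then $\zeta_t$ never vanishes, and by (11) its norm reaches $\delta$ at some date after $t_0$. From then on it is at least $\delta/\Lambda$, because it falls by at most the factor $\Lambda$ in one period and rises whenever it is below $\delta$.

Finally, (10) gives
$$|\tau_t|\le\bar e\sum_{s\ge1}\gamma^{s-1}|X_{t+s}|\le\frac{\bar e}{1-\gamma}\Big(\max_{1\le s\le L}|X_{t+s}|+\gamma^L\Big).\tag{12}$$
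For large $L$, the lower bound on $\|\zeta_t\|$ therefore yields a lower bound on $\max_{0\le s\le L}|X_{t+s}|$.

**To show (b).** Suppose that $X_t>0\ge X_{t+1}$. Put $u_s=-\tau_s$, $\vartheta=(1-\phi)\sqrt\beta$ and $K=(1-\vartheta)/\bar e$. The hypothesis says that $\bar d\le(1-\vartheta)K$. By (10), the two inequalities
$$u_s>0,\qquad-X_{s+1}\le Ku_s$$
hold at $s=t$.

If they hold at $s$, then $\nu_{s+1}u_{s+1}\ge u_s-\bar eKu_s=\vartheta u_s$, so $u_{s+1}\ge u_s/\sqrt\beta$. Furthermore,
$$-X_{s+2}\le(1-\phi)Ku_s+\bar du_{s+1}\le(\vartheta K+\bar d)u_{s+1}\le Ku_{s+1}.$$
By induction $u_s\to\infty$, which is impossible.

So $X_0>0$ implies $X_t>0$ for all $t$. Then $\tau_t\ge0$ and $X_{t+1}\ge(1-\phi)\varepsilon_0X_t$. Combined with (a), this gives $X_t\ge\eta((1-\phi)\varepsilon_0)^L$ for all large $t$. The case $X_0<0$ is symmetric.

**To show (c).** We have $\chi(0)>0$, and the product of the roots is $\mu/\nu$. Reversing any inequality in (5) therefore puts a root strictly inside the unit circle.

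The point $x^*$ is interior to $I$. Near the steady state, (2) and (3) determine next period's $(x^m,x^f,T^m,T^f)$ as a $C^1$ function of this period's. The derivative of this map at the steady state acts on the differences $\zeta$ as $J$. So its stable subspace is not contained in $\{\zeta=0\}$.

By the stable manifold theorem (Shub, 1987), there is a manifold tangent to this subspace whose orbits remain near the steady state and converge to it. One of these orbits has $\zeta_0\ne0$, and it is an equilibrium. By (12) it has $X_t\ne0$ at some date, which we take as the initial date. ∎

### A.9 Proof of Corollary 2

Let $t_1$ be the first date without the quota. If $X_t\ne0$ for some $t\ge t_1$, apply Proposition 3(a) from that date.

Otherwise $\tau_{t_1-1}=0$. For a foreseen repeal this follows from (8). For a surprise it follows from (8) and Proposition 2, since a permanent quota would have kept equal pools equal.

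Hence $R_{t_1-1}=0$ and
$$0=X_{t_1}=(1-\phi)(1-\ell\alpha^m-n_1)X_{t_1-1}.$$
The coefficient is positive because $n_1\le\bar p<1-\ell$. So $X_{t_1-1}=0$. Standards are then equal at $t_1-1$, which gives $\tau_{t_1-2}=0$. Continuing backward yields $X_0=0$, a contradiction. ∎

### A.10 Proof of Proposition 4

Let $H=z+pcy$ be unqualified high tech employment during a period. Next period's stocks are
$$y'=\phi(1-\psi)+(1-\phi)\big[(1-\ell)y+z-(1-r)H\big],\qquad z'=(1-\phi)(1-r)H.$$
So $(y^j_t,z^j_t)$ stays within $O(\varepsilon)$ of $(\bar y,0)$. As $\varepsilon\to0$, any sequence of equilibria, shifted arbitrarily in time, has a subsequence that converges pointwise to an equilibrium with $r=1$.

*The gap opens.* Suppose that $\|\zeta_t\|<\delta'$ for all $t$. If $\delta'$ and $\varepsilon$ are small, the whole path lies as close to the steady state as we wish. Otherwise a limit would be a nonconstant one-group path that either starts at $x^*$ or extends over all integer dates, contrary to Proposition 2.

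Put $U_t=|y^m_t-y^f_t|+|z^m_t-z^f_t|$. Subtracting the equilibrium equations as in (10) gives a constant $K\ge1$, independent of $\varepsilon$, with
$$U_{t+1}\le(1-\phi)U_t+K\varepsilon(\|\zeta_t\|+U_t),\qquad\|\zeta_{t+1}\|\ge(1+\rho)\|\zeta_t\|-K(U_t+U_{t+1}).$$
Let $\varsigma=\min\{1,\rho/(4K)\}$ and require $2K\varepsilon\le\phi\varsigma$. If $U_t\le\varsigma\|\zeta_t\|$, then $U_{t+1}\le\varsigma\|\zeta_t\|$ and $\|\zeta_{t+1}\|\ge(1+\rho/2)\|\zeta_t\|$.

Since $U_0=0$ and $\zeta_0\ne0$, the norm of $\zeta_t$ grows without bound, a contradiction. So $\|\zeta_t\|\ge\delta'$ at some date, and we may take $\delta'<\delta/\Lambda$.

*The gap stays open.* For $r=1$, (11) gives an $n\geq1$ such that $\|\zeta_0\|\ge\delta'$ implies $\|\zeta_s\|\ge\delta/\Lambda$ for all $s\ge n$. Passing to limits shows that, for small $\varepsilon$, $\|\zeta_t\|\ge\delta'$ implies $\|\zeta_{t+s}\|\ge\delta'$ for $n\le s\le2n$. By iteration this holds for all $s\ge n$.

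Inequality (12) holds up to a constant factor and an $O(\varepsilon)$ error, and the conclusion follows as before. ∎

## Appendix B: Numerical Examples

### B.1 Example 1

For a scale parameter $h\in(0,1]$, set $\phi=0.06h$, $\ell=0.21h$, $\psi=0.6$, $\underline x=0.8\bar y$, $\bar p=0.175h$, and
$$P=\frac{5h\bar y/16}{\lambda^mx^m+\lambda^fx^f+\bar y}.$$
With $\pi=x/(x+\bar y)$ the unconstrained threshold is $1-\pi$. Hence $A=\pi(2-\pi)$ and $xA'=2\pi(1-\pi)^2$.

We first check Assumption 2. We have $P\le5h/28.8<\bar p$ and $(xA)'\le28/27$, which give the bounds involving $\bar p$. The bound on $\underline x$ follows from $0.32\bar p\le0.28\ell$.

The function $Q$ is proportional to $\pi(1-\pi)(2-\pi)$, which decreases for $\pi>1-1/\sqrt3$. This covers $I$, where $\pi\ge4/9$. The function $xQ$ is proportional to $\pi^2(2-\pi)$, which increases.

Let $\Delta$ be uniform with mean one and density $D$, and set $g=1-\gamma\Phi(1,0.105h)>0$. At $x^*=1.5\bar y$ we get $p^*=h/8$, $Q(x^*)=0.105h$ and $T^*=1$. Qualified job seekers then exit at rate $0.105h+\ell/2=\ell$, which confirms that $x^*$ is the steady state. Therefore
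$$\mu=(1-\phi)(1-0.234h),\qquad\nu=\gamma(1-0.21h),\qquad\kappa=0.00504(1-\phi)\gamma h^2D.$$
The values in the text are for $h=1$, $\beta=0.9$ and $D=50$.

For Proposition 3(b), fix any $\beta$ and let $D=100(1-\beta)/(\beta h)$. As $h\to0$ we have $\mu\to1$, $\nu\to\beta$, and
$$\kappa\sim0.504(1-\beta)h,\qquad(1-\mu)(1-\nu)\sim0.294(1-\beta)h,\qquad\bar\kappa=O(h).$$
All the conditions hold for small $h$.

### B.2 Example 2

Let $\phi=3/53$, $\psi=91/251$, $p_1=0.06$, $p_2=0.01$, $\ell=0.33$, $W_q=2$ and $W_u=-1$. In the order of the table, the probabilities of a high tech offer are $0.07$, $0.01$, $0.065$ and $0.02$.

If a type leaves unemployment with probability $E$, the fraction $0.06/(0.06+E)$ of it is unemployed in steady state. This gives pools of $7$, $4$, $2$ and $20$ in units of $6/251$.

In occupation 1, an additional pair of hires is worth at least $W_q+W_u>0$ up to a count of 7, and $2W_u<0$ beyond that. In occupation 2, a pair is worth $10/11-16/22>0$, so the firm chooses the largest feasible count, which is 11. The hiring rules are therefore optimal.

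With a constant $\Delta>0$, a worker rejects low tech offers when her probability of a high tech offer exceeds the number $Q^*$ defined by $w_h-b=\Delta(1-\gamma+\gamma Q^*)$. She accepts them when it is below $Q^*$.

Let $b$ depend on skill, but not on group, so that $Q^*=0.0675$ for the qualified and $Q^*=0.015$ for the unqualified. All four acceptance decisions are then strictly optimal. They remain so when $\Delta$ is given a sufficiently narrow atomless distribution, as in Assumption 1(A).
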